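# A Sharp Threshold for Grouping Tasks on Graphs from Higher-Order Multitask Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to group $T$ node labeling tasks is to train multitask models on random subsets of $\alpha$ tasks and compare the losses. Li, Ju, Sharma, and Zhang (KDD 2023) analyze this method in a planted model and state that the averaged losses have a block structure. We determine how many models this problem requires, including the leading constant. For fixed $\alpha$ and any fixed normalized gap between within-group and cross-group distances, the sharp threshold for exact recovery is $T^2\log T/(\alpha(\alpha-1))$. More generally, we find the sharp threshold, of order $T^2\log T/s$, when every group that is not a singleton has at least $s$ tasks. An algorithm based on convex programming attains it for any number of groups, without knowing their sizes. We also reduce the number of labeled nodes from quadratic to nearly linear in the feature dimension, which is optimal up to logarithms. Finally, we show that the earlier guarantee is false as stated for every $\alpha\ge3$, and we correct it.

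## 1 Introduction

How many multitask models must be trained before their losses reveal which tasks belong together? In overlapping community detection, for instance, every community defines a node labeling task, and a shared network can suffer when it serves unrelated communities. Training one network per group of related tasks avoids this. The expensive step is finding the groups, since every measurement is a training run.

Li et al. [1] train models on $n$ random subsets of size $\alpha$. Their affinity score $\theta_{i,j}$ is the mean loss of task $i$ over the subsets containing $i$ and $j$. Their analysis concerns a linear graph network with $d$ features and $m$ labeled nodes. Tasks are within distance $a$ inside a group and at least $b$ apart across groups. Their main theorem states that each row of $\theta$ is smaller inside the group than outside it, given $m=\tilde O(d^2\varepsilon^{-2})$, $n=O(\varepsilon^{-2}\log T)$, and a gap $b^2-a^2$ of order $d^4\varepsilon^{-4}$ up to logarithms.

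This statement does not settle the question, for two reasons. The averaged score has a bias that can reverse the claimed order, however large $m$, $n$, and $b$ are. Moreover, $O(\log T)$ subsets of fixed size miss most of the tasks.

We resolve the question in the same model. Suppose that each group has either one task or at least $s$ tasks; the choice $s=2$ is no restriction. Let

$$p_s=\frac{\alpha}{T}\left(1-\binom{T-s}{\alpha-1}\Big/\binom{T-1}{\alpha-1}\right)\tag{1}$$

be the probability that a random subset contains a given task and at least one of $s-1$ other given tasks. We prove that the threshold for exact recovery is

$$n^\star=\frac{\log T}{p_s}.$$

With $(1+\eta)n^\star$ models, our algorithm recovers every group. With $(1-\eta)n^\star$ models, every procedure fails on some instance.

**Approach.** A subset returns $\alpha$ losses, but they depend on $\binom\alpha2$ unknown distances and $\alpha$ unknown offsets. We spend a vanishing share of the subsets on a pilot model that predicts most losses. If the pilot is accurate on $S\setminus\{i\}$, the losses of $S$ reveal the distances from $i$ to the other members, even when the pilot is wrong about $i$. This yields a graph on the tasks with few wrong edges at every vertex. A semidefinite program turns that graph into an exactly block-diagonal affinity matrix.

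**Summary of Contributions.** First, we prove matching upper and lower bounds on $n$ for all $2\le s\le T/2$. The normalized gap $\varepsilon$ enters the upper bound additively, through $\log T+\varepsilon^{-2}$, and every $b>a$ is allowed. Second, we show that $\tilde O(d\varepsilon^{-2})$ labeled nodes suffice for well-conditioned diffusion matrices and normalized Laplacians, and that more than $d$ are necessary. Third, we identify the bias of the averaged score and remove it.

**Organization.** Section 2 reviews earlier work. Section 3 defines the model and examines the averaged scores. Section 4 gives the algorithm, and Section 5 states its guarantee and the lower bounds. The appendices contain the remaining proofs.

## 2 Related Work

### 2.1 Task affinities and task grouping

Standley et al. [4] and Fifty et al. [5] group tasks using pairwise measurements. The closest work is [1], whose model and loss formula we use. Li, Nguyen, and Zhang [2] fit a linear surrogate for one target task. Their guarantee for separating good from bad source tasks uses on the order of $T^2/(b^2-a^2)^2$ subsets for that single target. Yu et al. [6] complete a binary task similarity matrix from pairwise tests, given enough correct entries.

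Later work makes affinities cheaper or more predictive through linearization [3], kernel surrogates [7], and ensembles [8]. The method of [3] also clusters with a semidefinite program. To our knowledge, no earlier work determines how many subsets are needed to recover the partition.

### 2.2 Exact recovery of planted partitions

Sharp thresholds are known for stochastic block models [9] and for hypergraph measurements of community labels [10]. Arbitrary community sizes are treated in [11], and queries that count the clusters meeting a subset in [12]. In those models, the partition determines the law of each observation. Here the observations also depend on an arbitrary unknown point configuration, which can vary far more than the gap between groups.

Refining a rough estimate on fresh data is a standard strategy [9]. Our last step uses the relaxation of Peng and Wei [13]. Its exactness under a spectral condition is due to Ling and Strohmer [14], and we include a short proof of the version we need.

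### 2.3 Online matrix prediction

Christiano [15] showed that the log-determinant regularizer removes a logarithmic factor in online matrix prediction. Liu et al. [16] derived mistake bounds from it. Our pilot adapts this idea and uses Littlestone's online-to-batch conversion [17]. Avoiding the logarithm matters here, because otherwise the pilot would affect the leading constant.

## 3 Investigating Averaged Affinity Scores

### 3.1 Setup and background

**Problem setup.** A graph on $N$ nodes has a diffusion matrix $P_G$ and features $X\in\mathbb R^{N\times d}$, with $P_GX\neq0$. Task $i$ has labels $Y^{(i)}\in\mathbb R^N$. As in the proof of [1], labels are bounded, and we scale them so that $\|Y^{(i)}\|_\infty\le1$. They are observed on $m$ nodes chosen uniformly without replacement, giving $\tilde Y^{(i)}\in\mathbb R^m$.

Let $\Sigma$ be the projection onto the column space of $P_GX$. Let $\tilde\Sigma$ be the corresponding projection for its $m$ observed rows. Fitting one linear model to a set $S$ of $\alpha$ tasks by least squares gives task $i\in S$ the loss

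$$f_i(S)=\frac1m\Big\|\tilde\Sigma\Big(\frac1\alpha\sum_{l\in S}\tilde Y^{(l)}\Big)-\tilde Y^{(i)}\Big\|^2.$$

A grouping procedure sees $n$ independent uniform $\alpha$-subsets and their losses. Like the affinity scores, it has no access to labels or trained weights.

**Assumption 3.1** (Planted model [1]). The tasks form $C$ groups. The distance $\|\Sigma(Y^{(i)}-Y^{(j)})\|$ is at most $a$ within a group and at least $b>a$ across groups.

Fix $\varepsilon\in(0,1]$ such that $b^2-a^2\ge2\varepsilon N$. The factor $N$ appears because $a$ and $b$ are norms in $\mathbb R^N$, while losses are averages over nodes.

**Notations.** The subset size $\alpha\ge2$ is fixed. Unless stated otherwise, constants in $O(\cdot)$ and $\lesssim$ depend only on $\alpha$. Counting the groupmates that accompany a task in a subset gives

$$\frac{(s-1)p_2}{\alpha-1}\le p_s\le(s-1)p_2,\qquad p_2=\frac{\alpha(\alpha-1)}{T(T-1)}.\tag{2}$$

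**Characterization of losses.** Put $z_i=\tilde\Sigma\tilde Y^{(i)}/\sqrt m$, $r_i=\|(I-\tilde\Sigma)\tilde Y^{(i)}\|^2/m$, and $D_{ij}=\|z_i-z_j\|^2$. Then $\|z_i\|\le1$ and $0\le r_i\le1$.

**Lemma 3.2.** *For $i\in S$, we have $f_i(S)=F_i(S;D,r)$, where*

$$F_i(S;D,r):=r_i+\frac1\alpha\sum_{j\in S\setminus\{i\}}D_{ij}-\frac1{\alpha^2}\sum_{\{j,l\}\subseteq S}D_{jl}.\tag{3}$$

*Proof.* Let $\bar z$ be the mean of the $z_j$ over $S$. Orthogonality gives $f_i(S)=r_i+\|z_i-\bar z\|^2$. Now use

$$\frac1\alpha\sum_{j\in S}D_{ij}=\|z_i-\bar z\|^2+\frac1\alpha\sum_{j\in S}\|z_j-\bar z\|^2,$$

whose last term equals $\alpha^{-2}\sum_{\{j,l\}\subseteq S}D_{jl}$. ∎

### 3.2 How do the averaged scores behave?

For $i\ne j$, the score $\theta_{i,j}$ converges to $\bar\theta_{i,j}=\mathbb E[f_i(S)\mid i,j\in S]$ as $n\to\infty$. Let $\mu_j=T^{-1}\sum_lD_{jl}$. Averaging (3) over the other $\alpha-2$ members of $S$ gives

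$$\bar\theta_{i,j}=c_i+\frac{\alpha-1}{\alpha^2}D_{ij}-\frac{\alpha-2}{\alpha^2}\mu_j+O\Big(\frac{\max_{k,l}D_{kl}}T\Big),\tag{4}$$

where $c_i=O(1)$ does not depend on $j$. Thus the score favors tasks that are far from the others on average.

**Q1: Are the scores smaller within groups?** Not in general. Take three equally large groups with labels $-3y$, $0$, and $y$. Here $y$ lies in the column space of $P_GX$ and has no zero entry, so $a=0$. Let $i,j$ have label $0$, and let $j'$ have label $y$. In units of $\|\tilde y\|^2/m$, we have $D_{ij}=0$, $D_{ij'}=1$, $\mu_j=10/3$, and $\mu_{j'}=17/3$. Hence

$$\bar\theta_{i,j'}-\bar\theta_{i,j}=\frac{\|\tilde y\|^2}m\left(\frac{11-4\alpha}{3\alpha^2}+O(1/T)\right).$$

This is negative for every $\alpha\ge3$ and large $T$, for any $m$ and any scaling of $y$. The theorem in Section 6 of [1] asserts a positive difference, so it fails as stated. This does not bear on the experiments in [1].

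**Q2: Can the bias be removed?** Yes. Define

$$\theta'_{i,j}=\theta_{i,j}+\frac{\alpha-2}{T-1}\sum_{l\ne j}\theta_{l,j}.$$

**Proposition 3.3.** *Let $T\gtrsim1/\varepsilon$ and $n\gtrsim T^2\varepsilon^{-2}\log(T/\delta)$. With probability at least $1-\delta$, all distinct $i,j,j'$ with $D_{ij'}-D_{ij}\ge\varepsilon$ satisfy $\theta'_{i,j'}-\theta'_{i,j}\ge\varepsilon/(4\alpha)$.*

*Proof.* By (4), the mean of column $j$ of $\bar\theta$ is a constant plus $\mu_j/\alpha^2+O(1/T)$. The correction therefore cancels $\mu_j$, leaving a population difference of at least $\varepsilon/(2\alpha)-O(1/T)$. By a Chernoff bound, every pair lies in at least $np_2/2$ subsets. Losses lie in $[0,5]$, so Hoeffding's inequality and a union bound make every $|\theta_{i,j}-\bar\theta_{i,j}|$ a sufficiently small multiple of $\varepsilon$. ∎

Averaging needs to see every pair of tasks. The algorithm below does not.

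## 4 Our Approach

The algorithm takes the number of groups $C$, the gap $\varepsilon$, a slack $\eta\in(0,1)$, and a failure probability $\delta$. Set

$$L=\log(T/\delta),\qquad\zeta=c_\alpha\varepsilon,\qquad t=\gamma L/10.$$

The constants $c_\alpha\le1$, $\gamma=\gamma(\alpha,\eta)$, and $K=K(\alpha,\eta)$ are fixed in Appendix A. Let $w=n/((1+\eta)L+K\varepsilon^{-2})$. We use two pilot batches of $n_0=\lfloor Kw/(3\varepsilon^2)\rfloor$ subsets each, and a main batch of $n_1=\lceil(1+\eta)Lw\rceil$ subsets.

### 4.1 Fitting a pilot model

A *candidate* is a $2T\times2T$ block-diagonal matrix $Z$ with blocks $\hat G$ and $\operatorname{diag}(\hat r)$, where $\hat G\succeq0$, $\hat G_{ii}\le1$, and $\hat r\in[0,1]^T$. Put $\hat D_{ij}=\hat G_{ii}+\hat G_{jj}-2\hat G_{ij}$. The candidate predicts the loss $F_i(S;\hat D,\hat r)$. It *errs* on $S$ if one of its $\alpha$ predictions is off by more than $2\zeta$.

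Start with the candidate that maximizes $\log\det(I+Z)$, and read the first pilot batch in order. Whenever the current candidate errs on $S$, add the linear constraints

$$|F_i(S;\hat D,\hat r)-f_i(S)|\le\zeta\qquad(i\in S)$$

and maximize again. Among the candidates visited, keep one with the fewest errors on the second pilot batch.

### 4.2 Decoding distances within each subset

For $S$ in the main batch, let $g_j(S)=f_j(S)-F_j(S;\hat D,\hat r)$. We estimate the pilot's error in the offset of task $i$ by

$$\hat\rho_i=\operatorname*{median}_{S\ni i}\Big(g_i(S)-(\alpha-1)\sum_{j\in S\setminus\{i\}}g_j(S)\Big).\tag{5}$$

We then estimate its total error on the distances from $j$ to the rest of $S$ by

$$\hat e_j(S)=\alpha\big(g_j(S)-\hat\rho_j\big)+\sum_{l\in S}\big(g_l(S)-\hat\rho_l\big).\tag{6}$$

Call $j$ a *pivot* of $S$ if

$$\Big|\hat e_j(S)-\frac12\sum_{l\in S}\hat e_l(S)\Big|\le\frac\varepsilon{16}.$$

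This tests whether errors on pairs containing $j$ can explain all the residuals. A pivot $j$ *proposes* the value $\hat D_{jl}+\hat e_l(S)$ for each pair $\{j,l\}\subseteq S$.

For a threshold $\tau$, form a multigraph $H_\tau$ on the tasks. Each subset contributes one edge for every pair that received a proposal of at most $\tau$ in that subset.

### 4.3 Finding task groups by semidefinite programming

Let $\mathcal L_\tau$ be the Laplacian of $H_\tau$. We solve

$$\min\ \langle\mathcal L_\tau,\Pi\rangle\quad\text{subject to}\quad\Pi\succeq0,\quad\Pi_{ij}\ge0,\quad\Pi\mathbf 1=\mathbf 1,\quad\operatorname{tr}\Pi=C.\tag{7}$$

The *matrix of a partition* is $\sum_V\mathbf 1_V\mathbf 1_V^\top/|V|$, summed over its parts. A partition is *certified* in $H_\tau$ if two conditions hold:

- Each vertex has at most $t$ edges leaving its part.
- Each part with at least two vertices induces a graph whose second Laplacian eigenvalue satisfies $\lambda_2\ge8t$.

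> **Algorithm 1: Task Grouping by Decoding Higher-Order Losses**
>
> 1. Fit $(\hat D,\hat r)$ on the two pilot batches.
> 2. Compute (5), (6), and all proposals on the main batch.
> 3. Solve (7) for each of the at most $\alpha^2n_1+1$ distinct graphs $H_\tau$.
> 4. Return any solution that is the matrix of a partition certified in its graph. If there is none, report failure.

The algorithm solves $O(n)$ convex programs of polynomial size. Our analysis treats their solutions as exact.

## 5 Theoretical Analysis

We address three questions:

- How many labeled nodes preserve the separation between groups?
- How many subsets does Algorithm 1 need?
- Can any procedure use fewer?

**Preserving the separation.** Define

$$\Lambda=N\max_v\Sigma_{vv},\qquad\nu=\max\Big\{1,\ \max_i\|\Sigma Y^{(i)}\|_\infty^2\Big\}.$$

Cauchy–Schwarz gives $\nu\le\Lambda$. If the labels are linear in the diffused features, then $\nu=1$.

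**Lemma 5.1.** *There is an absolute constant $K_0$ such that the following hold.*

*(a) If*

$$m\ge\min\Big\{N,\ K_0\Big(\frac\Lambda\varepsilon+\frac\nu{\varepsilon^2}\Big)\log\frac{dT}\delta\Big\},\tag{8}$$

*then with probability at least $1-\delta/2$, all $i,j$ satisfy $\big|D_{ij}-N^{-1}\|\Sigma(Y^{(i)}-Y^{(j)})\|^2\big|\le\varepsilon/2$.*

*(b) If $X$ has independent standard Gaussian entries, then with probability at least $1-\delta$,*

$$\Lambda\le K_0\,\kappa\,\big(d+\log(N/\delta)\big),\qquad\text{where }\kappa=N\|P_G\|^2/\|P_G\|_F^2.$$

The factor $\kappa$ is at most the squared condition number of $P_G$. For the normalized Laplacian of any simple graph without isolated nodes, $\kappa\le4$, since its diagonal entries are one and its norm is at most two. For bounded $\kappa$, condition (8) asks for $\tilde O(d\varepsilon^{-2})$ nodes. The proof is in Appendix B.

**Exact block structure.** Our main result allows any number of groups and needs no assumption on $X$ or $P_G$ beyond (8).

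**Theorem 5.2.** *Fix $\alpha\ge2$ and $\eta\in(0,1)$. There is a constant $K=K(\alpha,\eta)$ such that the following holds for $T\ge K$ and $e^{-T}\le\delta<1$. Suppose that Assumption 3.1 and condition (8) hold, and that every group has one task or at least $s$ tasks, where $2\le s\le T$. If*

$$n\ \ge\ \frac{(1+\eta)\log(T/\delta)+K\varepsilon^{-2}}{p_s},\tag{9}$$

*then with probability at least $1-\delta$, Algorithm 1 returns the matrix*

$$\Pi_{ij}=\begin{cases}1/|V|&\text{if $i$ and $j$ lie in the same group $V$,}\\0&\text{otherwise.}\end{cases}$$

*This remains true if each loss $f_i(S)$ is perturbed by at most $c_\alpha\varepsilon$, with arbitrary perturbations fixed before the subsets are drawn.*

**Matching lower bounds.** The next result applies even to procedures that know the group sizes and have unlimited computation.

**Theorem 5.3.** *Fix $\alpha\ge2$ and $\eta\in(0,1)$. Let $T\to\infty$, with $2\le s\le T/2$ possibly depending on $T$.*

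*(a) If $n\le(1-\eta)\log T/p_s$, every procedure recovers the groups with probability $o(1)$ on some instance with $a=0$, $\varepsilon=1$, $m=N$, and all group sizes in $\{1,s\}$.*

*(b) If $2s$ divides $T$ and $n\le\log T/(7p_s)$, the same holds with all groups of size exactly $s$.*

*(c) If $m\le d$, then for any $n$, the worst-case success probability is at most $1/2+o(1)$. This holds already for two groups, Gaussian features, $P_G=I$, $\varepsilon=1/4$, and sufficiently large $N$.*

Taking $\delta=1/\log T$ in Theorem 5.2 shows that $\log T/p_s$ is a sharp threshold whenever $\varepsilon^2\log T\to\infty$. It takes the following forms.

| Size of groups other than singletons | Threshold, up to a factor $1+o(1)$ |
|---|---|
| Unrestricted, as in [1] | $\dfrac{T^2\log T}{\alpha(\alpha-1)}$ |
| At least $s=o(T)$ | $\dfrac{T^2\log T}{\alpha(\alpha-1)(s-1)}$ |
| At least $qT$, for fixed $0<q\le1/2$ | $\dfrac{T\log T}{\alpha\,(1-(1-q)^{\alpha-1})}$ |

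This quantifies the benefit of higher-order measurements. For $s=o(T)$, one model trained on $\alpha$ tasks is worth $\binom\alpha2$ pairwise models, although it returns only $\alpha$ numbers. Theorems 5.2 and 5.3 are proved in Appendices A and C.

## 6 Conclusion

We determined the number of random multitask trainings needed to recover planted task groups, and gave an algorithm that attains it with nearly linearly many labeled nodes in the feature dimension.

Several questions remain open. Our threshold is a worst case over the feature dimension, and it may be smaller when the dimension is bounded. Without singleton groups, we determine its order but not its constant. We also do not claim that the term $K\varepsilon^{-2}$ is optimal, and we do not treat subset sizes that grow with $T$.

## A Proof of Theorem 5.2

**Proof Sketch.** Claims A.1 and A.2 show that the pilot is accurate on most sets of $\alpha-1$ tasks, up to one global shift. Claim A.3 shows that the sampled pairs inside each group form an expander. Claims A.4 and A.5 show that decoding reproduces these pairs with few errors at each task. Claim A.6 turns this into exact recovery.

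Throughout, condition on the labeled nodes and on the event in Lemma 5.1(a). The only property of the observed losses that we use is

$$|f_i(S)-F_i(S;D,r)|\le\zeta,$$

so the proof covers perturbed losses. We repeatedly use the following bound for a binomial variable $Q$:

$$\mathbb E\,e^{xQ}\le\exp\big((e^x-1)\,\mathbb EQ\big)\qquad(x\in\mathbb R).\tag{10}$$

**Claim A.1.** *Let $M=272\,T/\zeta^2$. With probability at least $1-e^{-2T}$, the selected candidate errs on a fraction $\beta\le20M/n_0$ of all $\alpha$-subsets.*

*Proof.* The candidate formed from $r$ and the Gram matrix of the $z_i$ satisfies every added constraint. Hence all the programs are feasible.

A prediction equals $v^\top Zv$, where $v=(\mathbf 1_{\{i\}}-\mathbf 1_S/\alpha,\ \mathbf 1_{\{i\}})$. We have $\|v\|^2\le2$, and $v^\top Zv\le5$ for every candidate.

Suppose an error changes $Z$ to $Z'$. Then $|v^\top(Z-Z')v|\ge\zeta$ for one such $v$. Put

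$$A=I+\frac{Z+Z'}2,\qquad J=\frac12A^{-1/2}(Z-Z')A^{-1/2}.$$

Since $v^\top Av\le7$, we have $\|J\|\ge\zeta/14$. Therefore

$$\log\det(I+Z)+\log\det(I+Z')-2\log\det A=\log\det(I-J^2)\le-\frac{\zeta^2}{196}.$$

The midpoint of $Z$ and $Z'$ was feasible when $Z$ was chosen, so $\log\det A\le\log\det(I+Z)$. Each error thus lowers the objective by at least $\zeta^2/196$. By Hadamard's inequality, the objective lies in $[0,2T\log2]$. Hence there are at most $M$ errors and $M+1$ candidates.

Let $\beta_k$ be the error rate of the candidate used on the $k$-th subset, and let $I_k$ indicate an error on it. Given the past, $\mathbb E\,e^{-I_k}\le e^{-\beta_k/2}$. Thus $\mathbb E\exp\big(\sum_k\beta_k/2-\sum_kI_k\big)\le1$. With probability at least $1-e^{-M}$, we get $\sum_k\beta_k\le4M$, so some candidate has error rate at most $4M/n_0$.

Suppose a candidate with error rate $\beta'$ makes $Q$ errors on the second batch. By (10) with $x=\pm1$,

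$$n_0\beta'/2-M\le Q\le2n_0\beta'+M$$

except with probability $2e^{-M}$. When this holds for every candidate, the selected one has $Q\le9M$, and so $n_0\beta\le20M$. The total failure probability is at most $(2M+3)e^{-M}\le e^{-2T}$. ∎

Let $\omega=(\alpha-1)/(2\alpha)$. For $c\in\mathbb R$, set $D'_{ij}=D_{ij}+c$ for $i\ne j$, and $r'_i=r_i-\omega c$. This shift leaves (3) unchanged. The next claim shows that it is the only ambiguity.

**Claim A.2.** *There is a shift $c$, determined by the instance and the pilot, such that all but a fraction $(\alpha+1)\beta$ of the sets $R$ of size $\alpha-1$ satisfy*

$$|D'_{jl}-\hat D_{jl}|=O(\zeta)\ \text{ for distinct }j,l\in R,\qquad|r'_j-\hat r_j|=O(\zeta)\ \text{ for }j\in R.\tag{11}$$

*Proof.* Fix a set $U$ of $\alpha+1$ tasks. Consider the linear map from pair values $E$ and offsets $\rho$ on $U$ to the numbers $F_i(S;E,\rho)$, for $i\in S\subset U$. We first show that its kernel consists of the points $E\equiv c$, $\rho\equiv-\omega c$.

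For $\alpha=2$, the kernel equations read $\rho_i+E_{ij}/4=0$, and the assertion follows.

For $\alpha\ge3$, subtract the equations for $i$ and $j$ on $S=U\setminus\{l\}$:

$$0=\rho_i-\rho_j+\frac1\alpha\sum_{k\in U\setminus\{i,j,l\}}(E_{ik}-E_{jk}).$$

Thus $E_{il}-E_{jl}$ does not depend on $l\notin\{i,j\}$. It follows that $h_i=(E_{ij}+E_{il}-E_{jl})/2$ does not depend on $l$, or by symmetry on $j$. Moreover, $E_{ij}=h_i+h_j$. The equations become

$$\rho_i+\frac{\alpha-2}\alpha h_i+\frac1{\alpha^2}\sum_{k\in S}h_k=0.$$

Varying $i$ and the omitted task shows that $h$ is constant, which identifies the kernel.

The map is the same for every $U$ up to relabeling, and it is injective modulo its kernel. So if all its values are at most $3\zeta$ in absolute value, then $(E,\rho)$ is within $O(\zeta)$ of the kernel in every coordinate. This applies to $E=D-\hat D$ and $\rho=r-\hat r$ whenever the pilot errs on no $\alpha$-subset of $U$.

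Now draw a uniform pair $\{x,y\}$ and an independent uniform set $R$ of size $\alpha-1$. Extend their union uniformly to a set $U$ of size $\alpha+1$. By symmetry, $U$ is uniform. With probability at least $1-(\alpha+1)\beta$, the pilot errs on none of its $\alpha$-subsets. In that event,

$$E_{jl}=E_{xy}+O(\zeta),\qquad\rho_j=-\omega E_{xy}+O(\zeta)\qquad\text{on }R.$$

Fix a pair $\{x,y\}$ whose conditional failure probability is at most $(\alpha+1)\beta$, and take $c=-E_{xy}$. ∎

Define the *ideal graph* $H^\circ$ as follows. For each subset in the main batch, it has one edge for every pair in that subset that shares a group.

**Claim A.3.** *There is $\gamma=\gamma(\alpha,\eta)>0$ such that, for large $T$, the following hold with probability $1-O_{\alpha,\eta}(\delta T^{-\eta/2})$. Every task lies in at least $\gamma L$ subsets of the main batch. Every group $V$ with $|V|\ge2$ has $\lambda_2(H^\circ[V])\ge\gamma L$.*

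*Proof.* Let $q=|V|\ge s$. Adding edges cannot decrease $\lambda_2$, so for this group we use only the first $\lceil(1+\eta)L/p_q\rceil\le n_1$ subsets.

Let $A\subset V$ have size $u$. The probability that a subset meets both $A$ and $V\setminus A$ is

$$P(u)=1-h(u)-h(q-u)+h(q),\qquad h(u)=\binom{T-u}\alpha\Big/\binom T\alpha.$$

The sequence $h$ is convex. Hence $P$ is concave and symmetric about $q/2$, and therefore nondecreasing for $u\le q/2$. Counting only subsets that meet $A$ in exactly one task, and using (2), gives

$$P(u)\ge u\big(p_q-(u-1)p_2\big)\ge up_q\Big(1-\alpha\frac{u-1}{q-1}\Big).$$

Put $\xi=\eta/(8\alpha)$ and $u_0=1+\lfloor\xi(q-1)\rfloor\ge\xi q/2$. For $1\le u\le q/2$, let $\bar u=\min(u,u_0)$. Then

$$\bar u\ge\xi u,\qquad P(u)\ge(1-\eta/8)\,\bar u\,p_q.$$

Let $Q_A$ count the subsets that meet both sides. Put $\gamma_1=\eta/(8\log(16/\eta))$ and $y=e^{-(1+\eta/2)L}$. Apply (10) with $e^x=\eta/16$. Since $(1+\eta)(1-\eta/8)(1-\eta/16)\ge1+5\eta/8$,

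$$\Pr[Q_A\le\gamma_1\bar uL]\le\exp\big(\eta\bar uL/8-(1+5\eta/8)\bar uL\big)=y^{\bar u}.$$

For large $T$, the sum of these probabilities over all $A$ with $1\le|A|\le q/2$ is at most

$$\sum_{u\ge1}(qy)^u+2^qy^{u_0}\le2qy+(4^{1/\xi}y)^{u_0}\le(2q+4^{1/\xi})y.$$

Summing over groups gives $O_{\alpha,\eta}(Ty)$, and $Ty\le\delta T^{-\eta/2}$. Outside this event, every such $A$ has at least $\gamma_1\xi L|A|$ edges to $V\setminus A$.

The number of retained subsets that contain a given task and a groupmate has mean at most $3L$. By (10), it exceeds $8L$ with probability at most $e^{-2L}$. So all degrees are at most $8\alpha L$, except with probability $Te^{-2L}\le\delta/T$.

Cheeger's inequality [18] states that a multigraph with edge expansion $\phi$ and maximum degree $d_{\max}$ has $\lambda_2\ge\phi^2/(2d_{\max})$. This gives the eigenvalue bound with $\gamma=(\gamma_1\xi)^2/(16\alpha)$.

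Finally, $\alpha/T\ge p_s$, so each task appears at least $(1+\eta)L$ times in expectation. By the same lower-tail bound, it appears at least $\gamma_1L\ge\gamma L$ times, except with probability $y$. A union bound over tasks finishes the proof. ∎

Call a subset $S\ni i$ *clean for $i$* if $R=S\setminus\{i\}$ satisfies (11). This condition does not involve the pilot's estimates for $i$.

**Claim A.4.** *Suppose the event of Claim A.1 holds and $K$ is large enough. With probability at least $1-\delta/T$, every task $i$ lies in at most $t/\alpha$ subsets of the main batch that are not clean for $i$.*

*Proof.* Condition on the pilot batches. For a fixed $i$, the count $Q$ is binomial, with

$$\mathbb EQ\le n_1(\alpha+1)\beta\binom T{\alpha-1}\Big/\binom T\alpha=O\Big(\frac{n_1}{\zeta^2n_0}\Big)=O(L/K).$$

Here we used $n_1\le3Lw$ and $n_0\ge Kw/(4\varepsilon^2)$. Apply (10) with $x=30\alpha/\gamma$, so that $xt/\alpha=3L$. For large $K$, we have $(e^x-1)\mathbb EQ\le L$. Therefore $\Pr[Q>t/\alpha]\le e^{-2L}$, and we take a union bound over $i$. ∎

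**Claim A.5.** *On the events of Claims A.3 and A.4, the planted partition is certified in $H_{\tau^\star}$, where $\tau^\star=c+(a^2+b^2)/(2N)$.*

*Proof.* Write $E=D'-\hat D$ and $\rho=r'-\hat r$. For a subset $S$, let $e_j=\sum_{l\in S\setminus\{j\}}E_{jl}$ and $W=\frac12\sum_{j\in S}e_j$. By (3),

$$g_j(S)=\rho_j+\frac{e_j}\alpha-\frac W{\alpha^2}+O(\zeta).\tag{12}$$

If $S$ is clean for $i$, then

$$e_i=W+O(\zeta),\qquad e_j=E_{ij}+O(\zeta)\ \text{ and }\ \rho_j=O(\zeta)\ \text{ for }j\in S\setminus\{i\}.\tag{13}$$

In this case, (12) gives

$$g_i(S)=\rho_i+\frac{\alpha-1}{\alpha^2}W+O(\zeta),\qquad\sum_{j\ne i}g_j(S)=\frac W{\alpha^2}+O(\zeta).$$

So the expression inside the median (5) equals $\rho_i+O(\zeta)$. More than half of the subsets containing $i$ are clean for it, because $t/\alpha<\gamma L/2$. Hence $\hat\rho_i=\rho_i+O(\zeta)$ for every task.

Summing (12) now gives $\sum_{l\in S}(g_l(S)-\hat\rho_l)=W/\alpha+O(\zeta)$. By (6), we obtain $\hat e_j(S)=e_j+O(\zeta)$ for every subset $S$ and every $j\in S$.

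All constants in these $O(\zeta)$ terms depend only on $\alpha$. Choose $c_\alpha$ so that the errors used below are at most $\varepsilon/16$.

Let $S$ be clean for $i$, and let $j\in S\setminus\{i\}$. By (13), task $i$ is a pivot, and its proposal for $\{i,j\}$ is within $\varepsilon/16$ of $D'_{ij}$. The only other task that can propose a value for this pair is $j$. If $j$ is also a pivot, then $|\hat e_i-\hat e_j|\le\varepsilon/8$, so the two proposals differ by at most $\varepsilon/8$. Thus the pair receives a proposal, and all its proposals are within $\varepsilon/4$ of $D'_{ij}$.

By Lemma 5.1(a), $D'_{ij}\le\tau^\star-\varepsilon/2$ within groups and $D'_{ij}\ge\tau^\star+\varepsilon/2$ across groups. Hence a subset that is clean for $i$ contributes the same edges at $i$ to $H_{\tau^\star}$ and to $H^\circ$. By Claim A.4, the two graphs differ in at most $t$ edges at each vertex.

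In particular, at most $t$ edges at any vertex leave its group. Within a group, the missing edges form a graph whose Laplacian has norm at most $2t$. Therefore $\lambda_2(H_{\tau^\star}[V])\ge\gamma L-2t=8t$. ∎

**Claim A.6.** *(a) If a partition into $C$ parts is certified in $H_\tau$, then its matrix is the unique solution of (7). (b) At most one partition into $C$ parts is certified, over all thresholds.*

*Proof.* (a) This is a version of the criterion in [14]. Let $P$ be the matrix of the partition, and let $Q=I-P$. For a feasible $\Pi$, put $\Delta=\Pi-P$. The constraints give

$$x:=\operatorname{tr}(Q\Pi)=\sum_V\frac1{|V|}\sum_{i\in V,\,j\notin V}\Pi_{ij}=\frac12\sum_V\frac{\|\Delta\mathbf 1_V\|_1}{|V|}.$$

Split the Laplacian as $\mathcal L_{\rm in}+\mathcal L_{\rm out}$, according to whether an edge stays inside a part. Since $\mathcal L_{\rm in}\succeq8tQ$ and $\mathcal L_{\rm in}P=0$, we have $\langle\mathcal L_{\rm in},\Delta\rangle\ge8tx$. Next, write

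$$\mathcal L_{\rm out}=Q\mathcal L_{\rm out}Q+P\mathcal L_{\rm out}+\mathcal L_{\rm out}P-P\mathcal L_{\rm out}P.$$

The first term satisfies $\langle Q\mathcal L_{\rm out}Q,\Delta\rangle=\langle Q\mathcal L_{\rm out}Q,\Pi\rangle\ge0$. Also, $\|\mathcal L_{\rm out}\mathbf 1_V\|_\infty\le t$, and $P$ does not increase the maximum norm. Therefore

$$\langle\mathcal L_{\rm out},\Delta\rangle\ge\sum_V\frac1{|V|}(\Delta\mathbf 1_V)^\top(2I-P)\mathcal L_{\rm out}\mathbf 1_V\ge-6tx.$$

So the objective at $\Pi$ exceeds that at $P$ by at least $2tx$. If $x=0$, then $\Pi P=P$, and positive semidefiniteness gives $\Pi Q=0$. Hence $\Pi=P$.

(b) Let two partitions be certified at thresholds $\tau\le\tau'$, so that $H_\tau\subseteq H_{\tau'}$. Suppose a part $V$ of the first meets two parts of the second. Then some part $V'$ of the second gives a nonempty set $A=V\cap V'$ with $|A|\le|V|/2$. The eigenvalue bound gives at least $4t|A|$ edges of $H_\tau$ between $A$ and $V\setminus A$. The second certificate allows at most $t|A|$, a contradiction. Thus the first partition refines the second. Both have $C$ parts, so they coincide. ∎

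*Proof of Theorem 5.2.* Choose $c_\alpha$ as in Claim A.5 and $\gamma$ as in Claim A.3. Then take $K$ large enough for Claim A.4 and for every requirement that $T$ be large. Condition (9) gives $w\ge1/p_s\ge1$. Hence $n_1\ge(1+\eta)L/p_s$ and $2n_0+n_1\le n$.

Lemma 5.1(a) and Claims A.1, A.3, and A.4 fail with total probability at most

$$\frac\delta2+e^{-2T}+O_{\alpha,\eta}(\delta T^{-\eta/2})+\frac\delta T\le\delta.$$

Otherwise, Claim A.5 shows that the planted partition is certified in one of the graphs examined. By Claim A.6, the algorithm finds its matrix and can return no other. ∎

## B Proof of Lemma 5.1

**Part (a).** If $m=N$, the two quantities are equal. Otherwise, write $\mathbb E$ and $\hat{\mathbb E}$ for averages over all nodes and over labeled nodes. Constants in this appendix are absolute.

We use the matrix Bernstein inequality [19], which also holds for sampling without replacement [20]. Suppose that $d_1\times d_2$ matrices $A_v$ satisfy $\|A_v\|\le R$, and that $\|\mathbb EAA^\top\|$ and $\|\mathbb EA^\top A\|$ are at most $\sigma^2$. Then, with probability at least $1-(d_1+d_2)e^{-\ell}$,

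$$\|\hat{\mathbb E}A-\mathbb EA\|\lesssim\sigma\sqrt{\ell/m}+R\ell/m.$$

Take $\ell=\log(16dT^2/\delta)$, which covers a union bound over all applications below.

Choose a basis of the column space of $P_GX$ whose rows $\phi_v$ satisfy $\mathbb E\phi\phi^\top=I$. Then $\|\phi_v\|^2=N\Sigma_{vv}\le\Lambda$. Applying Bernstein's inequality with $R=\sigma^2=\Lambda$ gives $\hat M:=\hat{\mathbb E}\phi\phi^\top\succeq I/2$.

Fix a pair $i,j$. Let $y=Y^{(i)}-Y^{(j)}$ and $e=(I-\Sigma)y$. Then $|y_v|\le2$, $|e_v|\le4\sqrt\nu$, $\mathbb Ee^2\le4$, and $\mathbb E\phi e=0$. Since $(I-\tilde\Sigma)\tilde y=(I-\tilde\Sigma)\tilde e$,

$$D_{ij}=\hat{\mathbb E}[y^2-e^2]+(\hat{\mathbb E}\phi e)^\top\hat M^{-1}(\hat{\mathbb E}\phi e).$$

The variable $y^2-e^2$ has mean $\|\Sigma y\|^2/N$. Its magnitude and its second moment are both $O(\nu)$. So the first term deviates from its mean by $O(\sqrt{\nu\ell/m}+\nu\ell/m)$.

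For the second term, we have $\|\phi e\|\le4\sqrt{\Lambda\nu}$ and $\mathbb E\|\phi e\|^2\le4\Lambda$. Since $m\ge\nu\ell$, Bernstein's inequality bounds this term by $O(\Lambda\ell/m)$. Under (8), each contribution is at most $\varepsilon/4$.

**Part (b).** Let $x=d+\log(N/\delta)$. Gaussian norm concentration shows that all rows of $P_GX$ have squared norm $O(\|P_G\|^2x)$, with probability at least $1-\delta/2$.

For a unit vector $u$, the variable $\|P_GXu\|^2$ is a weighted sum of independent $\chi^2_1$ variables, with mean $\|P_G\|_F^2$. Bernstein's inequality on a $1/4$-net of the sphere gives, with probability at least $1-\delta/2$,

$$\big\|X^\top P_G^\top P_GX-\|P_G\|_F^2I\big\|\lesssim\|P_G\|\,\|P_G\|_F\sqrt x+\|P_G\|^2x.$$

If $\|P_G\|_F^2$ exceeds a large constant times $\|P_G\|^2x$, the smallest eigenvalue of $X^\top P_G^\top P_GX$ is at least $\|P_G\|_F^2/2$. Then $\Sigma_{vv}\lesssim\|P_G\|^2x/\|P_G\|_F^2$, as required. Otherwise, $\Lambda\le N\lesssim\kappa x$ holds trivially. ∎

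## C Proof of Theorem 5.3

We begin with a second-moment estimate.

**Claim C.1.** *Consider at least $T/4$ events concerning a single draw, each with the same probability $p=O(1/T)$. Suppose each event has intersection probability $O(p/\log^2T)$ with all but at most $\log^2T$ of the others. Let $Z$ count the events that never occur in $n$ independent draws. If $np\le(1-\eta)\log T+o(1)$, then $\mathbb EZ\to\infty$ and $Z/\mathbb EZ\to1$ in probability.*

*Proof.* An event is missed with probability $x=(1-p)^n\ge(1-o(1))T^{\eta-1}$. Hence $\mathbb EZ=\Omega(T^\eta)$. Two events with a small intersection are both missed with probability

$$\big(1-2p+O(p/\log^2T)\big)^n\le x^2\big(1+O(1/\log T)\big).$$

Any other two are both missed with probability at most $x$. Thus $\operatorname{Var}Z\le(1+\log^2T)\,\mathbb EZ+o((\mathbb EZ)^2)$, and Chebyshev's inequality applies. ∎

*Proof of Theorem 5.3.* For (a) and (b), let $m=N=d$ be a power of two that is at least $C$. Take $P_G=I$ and Gaussian $X$, so that $\Sigma=\tilde\Sigma=I$ almost surely. Give each group its own row of an $N\times N$ Hadamard matrix as its label vector. Then $a=0$, $b^2=2N$, and $r=0$. Moreover, $D_{ij}$ is $0$ within groups and $2$ across groups.

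By (3), the losses are determined by which pairs inside the sampled subsets share a group. Reveal this information to the procedure. Draw the partition uniformly among those with the prescribed group sizes. The posterior is then uniform over the partitions compatible with the revealed information. It suffices to show that their number tends to infinity in probability.

**(a)** Use $\lfloor T/(2s)\rfloor$ groups of size $s$, which cover between $T/4$ and $T/2$ tasks. Make the other tasks singletons. For $i$ in a group $V$ of size $s$, let $\mathcal E_i$ be the event that a subset contains $i$ and a member of $V\setminus\{i\}$. It has probability $p_s$.

For tasks in different groups, the intersection has probability $O(s/T^3)=O(p_s/T)$. For tasks in the same group, it has probability $p_2=O(p_s/s)$. Either $s>\log^2T$, or each task has at most $\log^2T$ groupmates. So Claim C.1 applies. Call $i$ *stranded* if $\mathcal E_i$ never occurs, and let $Z$ count the stranded tasks.

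Condition on a given $i\in V$ being stranded. The subsets remain independent, each conditioned to avoid $\mathcal E_i$. For each singleton $j$, consider the event that a subset contains $j$ and a member of $V\setminus\{i\}$. These events have a common conditional probability $p_s(1+O(1/T))$, and their pairwise intersections have probability $O(p_s/T)$. By Claim C.1, with conditional probability $1-o(1)$, some singleton $j$ never meets $V\setminus\{i\}$.

The expected number of stranded tasks without such a partner is therefore $o(\mathbb EZ)$. By Markov's inequality, the number with a partner tends to infinity in probability. Exchanging a stranded task with its partner changes no revealed pair, and different exchanges give different partitions.

**(b)** Pair the groups. Within each pair $V,V'$, match every $i\in V$ with a distinct $i'\in V'$. Let $\mathcal E_i$ be the event that a subset contains at least two members of $V\cup V'$, one of which is $i$ or $i'$. These $T/2$ events have a common probability $p$, with

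$$p_s\le p\le2p_{2s}\le6p_s.$$

The last inequality is a union bound, since $2s-1\le3(s-1)$. Intersections have probability $O(p/T)$ across different pairs of groups, and $O(p/s)$ within one pair. So Claim C.1 applies with $\eta=1/7$.

If $\mathcal E_i$ never occurs, exchanging $i$ and $i'$ gives a compatible partition. Each partition arises from at most two such exchanges, so their number tends to infinity in probability.

**(c)** Let $P_G=I$. Let $u$ be the sign vector of the first column of $X$, and let $u'$ be an independent uniform sign vector. As $N\to\infty$, the law of large numbers gives

$$\|\Sigma u\|^2/N\to2/\pi,\qquad\|\Sigma u'\|^2/N\to0.$$

Choose $\sigma,\sigma'\in\{\pm1\}^T$ that define different partitions into two groups, and consider the two instances

$$Y^{(i)}=\tfrac12(\sigma_iu+\sigma'_iu')\qquad\text{and}\qquad Y^{(i)}=\tfrac12(\sigma'_iu+\sigma_iu').$$

With probability tending to one, they satisfy Assumption 3.1 with $\varepsilon=1/4$. Their planted partitions are given by $\sigma$ and $\sigma'$, respectively.

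If $m\le d$, then $\tilde\Sigma=I$ almost surely, so the losses depend only on the observed labels. The observed entries of $u$ and $u'$ are independent uniform signs. Hence the losses have the same joint law in both instances, and every procedure succeeds with probability at most $1/2+o(1)$ on one of them. ∎
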